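# ITERATIVE SOLUTION OF POTENTIAL EQUATIONS OF THE ACCRETIVE TYPE FASTER THAN $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

Let $E=\mathbb R^d$ carry the $L_p$ norms of the uniform probability measure. Suppose $T$ is a section of the subdifferential of a convex function on $E$, and that this subdifferential is accretive in $L_r$ for one $r\ne2$ and has bounded range in $L_p$, $2<p\le\infty$. No continuity of $T$ is assumed. Then a randomised iteration of the Mann type solves $x+Tx=f$, read as an inclusion, with root mean square $L_2$ error $O(n^{-\theta}\log^2n)$ after $n$ evaluations of $T$. Here $\theta=(2p-3)/(3p-4)>1/2$, and the constant is independent of $d$. Among estimates independent of $d$, no exponent above $1/2$ is possible when $r=2$, and none above $1-1/p$ when $r\ne2$. Related results deal with Galerkin approximation in $L_p(0,1)$ and with submodular functions of bounded increments.

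## 1. INTRODUCTION

An operator $A$ in a real Banach space, possibly multivalued, is *accretive* if

$$\|x-y\|\le\|x-y+t(v-w)\|\qquad(v\in Ax,\ w\in Ay,\ t>0).\tag{1}$$

We study the equation

$$x+Tx=f\tag{2}$$

when only the values of $T$ can be computed.

Bruck [6] showed that in Hilbert space an explicit averaging process solves (2) with error $O(n^{-1/2})$, even if $T$ is discontinuous. Chidume [7] obtained the same order in $L_p$, $2\le p<\infty$. In [8] he treated bounded operators in every space with a uniformly convex dual, computed error estimates, and observed that continuity serves only to guarantee a solution. The exponents in [8] increase with $p$ until they reach $1/2$ at $p=2$, and then stay there. For quantitative forms of later convergence theorems, see [11].

In Hilbert space the exponent $1/2$ is best possible, even for *potential* operators, that is, sections of subdifferentials of convex functions. This is due to Nemirovsky and Yudin [14]. The faster methods known to us need something more. Cutting plane estimates depend on the dimension, and Nesterov's smoothing [15] uses an explicit representation of the function. Randomised smoothing [9] can reduce the number of parallel rounds, but does not improve the exponent in terms of the total number of evaluations.

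We show that, for potential operators with bounded range in $L_p$, $p>2$, accretivity in any $L_r$ *other than* $L_2$ removes this barrier. The exponent for the $L_2$ error rises to $(2p-3)/(3p-4)$, which is $2/3$ for $p=\infty$ (Theorem 1). If $r=p<\infty$, the exponent exceeds $1/2$ in every $L_\nu$ with $2\le\nu<p$ (Corollaries 1 and 2). Theorem 2 gives lower estimates. The hypotheses cover the completely accretive [4] subdifferentials with such a bound. As an application, we obtain a faster approximate minimisation method for submodular functions with bounded increments (Corollary 3).

The proof has two main ideas. First, a symmetric matrix that is accretive in $L_r$, $r\ne2$, is dominated by a fixed multiple of its diagonal. This is a rigidity akin to the positivity of the numerical index of real $L_r$ [13]. Second, our iteration nearly preserves volume. Domination by the diagonal forces persistent noise in the values of $T$ to create entropy, and bounded iterates can hold only a bounded amount of entropy per coordinate.

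Several ingredients are borrowed. The double averaging is a form of Polyak's heavy ball [17], and was used for nonsmooth problems in [16]. The Lyapunov function is a modification of a standard one [19]. Gaussian perturbation is used as in [9], and random evaluation times appear in the sampling methods of [5, 18].

## 2. PRELIMINARIES

For $x,y\in E=\mathbb R^d$ and a $d\times d$ matrix $B$ put

$$\|x\|_p=\Big(\frac1d\sum_i|x_i|^p\Big)^{1/p},\qquad\langle x,y\rangle=\frac1d\sum_ix_iy_i,\qquad\operatorname{tr}B=\frac1d\sum_iB_{ii}.$$

We write $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the maximum norm. Gradients and subgradients refer to $\langle\,,\rangle$, and $\preceq$ is the usual order of symmetric matrices.

Throughout, $F:E\to\mathbb R$ is convex and Lipschitzian, and $Tx\in\partial F(x)$ for every $x$. By *the solution* of (2) we mean the unique $q$ with $f\in q+\partial F(q)$. It minimises $G(x)=F(x)+\frac12\|x-f\|^2$, and

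$$\tfrac12\|x-q\|^2\le G(x)-G(q).\tag{3}$$

Since $T=\nabla F$ almost everywhere, $T$ may be treated as a Borel map in all the integrals below.

**REMARK 1.** Let $\xi$ have independent standard normal coordinates. For $\rho>0$ put

$$F_\rho(x)=\mathbb EF(x+\rho\xi),\qquad T_\rho x=\mathbb ET(x+\rho\xi)=\nabla F_\rho(x).$$

The function $F_\rho$ is smooth and convex. The Jacobian matrix $B_\rho(x)$ of $T_\rho$ is symmetric and positive semidefinite, and

$$\rho\,B_\rho(x)_{ii}=\mathbb E\big[\xi_i\,T(x+\rho\xi)_i\big].\tag{4}$$

**REMARK 2.** Let $W$ be standard Brownian motion in $\mathbb R^d$, and let $\psi$ be a bounded Borel function. Put $\psi_t(w)=\mathbb E\psi(w+W_1-W_t)$, and let $\partial\psi_t$ be its vector of partial derivatives. Itô's formula for the martingale $\psi_t(W_t)$ gives the classical identities (see [3] for their semigroup form)

$$\operatorname{Var}\psi(W_1)=d\int_0^1\mathbb E\|\partial\psi_t(W_t)\|^2\,dt\tag{5}$$

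and, if $\psi\ge0$,

$$\mathbb E(\psi\log\psi)(W_1)-\mathbb E\psi(W_1)\log\mathbb E\psi(W_1)=\frac d2\int_0^1\mathbb E\frac{\|\partial\psi_t\|^2}{\psi_t}(W_t)\,dt.\tag{6}$$

The entropy of a random vector with density $\pi$ is $H=-\int\pi\log\pi$. For a given second moment it is largest for a Gaussian vector with independent, identically distributed, centred coordinates.

**LEMMA 1.** *Let $1\le r\le\infty$, $r\ne2$. There is $\kappa\ge1$, depending only on $r$, such that if $T$ is accretive in $L_r$ then*

$$B_\rho(x)\preceq\kappa\operatorname{diag}B_\rho(x)\qquad(x\in E,\ \rho>0).\tag{7}$$

**PROOF:** Write $B=B_\rho(x)$ and $D=\operatorname{diag}B$. If the $L_r$ norm is differentiable at $u$, with gradient $u^*$, then (1) gives $\langle T(y+tu)-Ty,u^*\rangle\ge0$ for all $y$ and all $t>0$. Averaging over $y=x+\rho\xi$, dividing by $t$ and letting $t\to0$, we get

$$\langle Bu,u^*\rangle\ge0.\tag{8}$$

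For $r=1$ or $\infty$ take $u=e_i+\varepsilon\sum_{l\ne i}\pm e_l$, and let $\varepsilon\downarrow0$ or $\varepsilon\uparrow1$, respectively. This gives $B_{ii}\ge\sum_{l\ne i}|B_{il}|$, and hence $B\preceq2D$.

Let $1<r<\infty$ and $J(t)=|t|^{r-1}\operatorname{sgn}t$. Let $X$ take the values $2$ and $-1$ with probabilities in the ratio $1:2^{r/2}$. As $2^{r/2}$ lies strictly between $2$ and $2^{r-1}$, we have $\mathbb EX\cdot\mathbb EJ(X)<0$.

Indices with $B_{ii}=0$ belong to zero rows and columns, and may be discarded. Let $1+\alpha$ be the largest eigenvalue of $D^{-1/2}BD^{-1/2}$, and choose $a\ne0$ with $(B-D)a=\alpha Da$. Apply (8) to $u_i=a_iX_i$, where the $X_i$ are independent copies of $X$. Then

$$0\le\mathbb E\sum_i(Bu)_iJ(u_i)=\big(\mathbb E|X|^r+\alpha\,\mathbb EX\,\mathbb EJ(X)\big)\sum_iB_{ii}|a_i|^r.$$

So (7) holds with $\kappa=1+\mathbb E|X|^r/|\mathbb EX\,\mathbb EJ(X)|$. ∎

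For $m\ge1$ put $\omega(m)=m^{2-p}$ if $p<\infty$, and $\omega(m)=0$ if $p=\infty$.

**LEMMA 2.** *Suppose (7) holds and $\|Tx\|_p\le1$ for all $x$, where $2<p\le\infty$. Let $m\ge1$.*

(a) *The matrix $A=\rho B_\rho(x)$ satisfies $\operatorname{tr}A\le1$. Its eigenvalues greater than $\kappa m$ contribute at most $\kappa^2\omega(m)$ to $\operatorname{tr}A^2$.*

(b) *If $\Delta=T_\rho(x+h)-T_\rho x$, then for every $b\in E$,*

$$|\langle\Delta,b\rangle|\le\big(\kappa m\rho^{-1}\langle\Delta,h\rangle\big)^{1/2}\|b\|+2\omega(m)\|b\|_p.$$

**PROOF:** By (4) and Hölder's inequality, the diagonal of $A$ has $L_p$ norm at most $1$. By (7) and the minimax principle, the $i$-th largest eigenvalue of $A$ is at most $\kappa$ times its $i$-th largest diagonal entry. This proves (a).

For (b), write $\Delta=Bh$ with $B=\int_0^1B_\rho(x+th)\,dt$. This matrix also satisfies (7), and the diagonal of $\rho B$ has $L_p$ norm at most $1$. Thus $U=\{i:\rho B_{ii}>m\}$ has measure at most $m^{-p}$, and is empty if $p=\infty$. Since $\|\Delta\|_p\le2$, Hölder's inequality gives $|\langle\Delta,b1_U\rangle|\le2\omega(m)\|b\|_p$. For $b'=b-b1_U$ we have

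$$\langle Bh,b'\rangle^2\le\langle Bh,h\rangle\langle Bb',b'\rangle\le\langle\Delta,h\rangle\,\kappa m\rho^{-1}\|b\|^2.\qquad∎$$

## 3. MAIN RESULTS

For $2<p<\infty$ put $\theta=(2p-3)/(3p-4)$, and put $\theta=2/3$ for $p=\infty$.

**THEOREM 1.** *Let $2<p\le\infty$ and $1\le r\le\infty$, $r\ne2$. Let $F:E\to\mathbb R$ be convex. Suppose $\partial F$ is accretive in $L_r$ and all its values have $L_p$ norm at most $M$, where $M>0$. Let $T$ be any section of $\partial F$, let $f\in E$, and put $Sx=f-Tx$. For $n\ge500$ set*

$$\lambda=\frac{4\log n}{n},\qquad\sigma=2M\lambda^{1+\theta}.$$

*Choose the following independently:*

(i) *$x_0$ and $z_0$, uniformly distributed in $f+[-M,M]^d$;*

(ii) *vectors $\xi_k$ with independent standard normal coordinates;*

(iii) *numbers $s_k$, each the sum of three independent uniform variables on $[-\frac12,\frac12]$.*

*For $0\le k<n$ define*

$$\begin{aligned}y_k&=x_k+s_k\lambda(z_k-x_k),\\ z_{k+1}&=(1-\lambda)z_k+\lambda S(y_k+\sigma\xi_k),\\ x_{k+1}&=y_k+(1-s_k)\lambda(z_{k+1}-y_k).\end{aligned}\tag{9}$$

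*Then the solution $q$ of (2) satisfies*

$$\tfrac12\mathbb E\|x_n-q\|^2\le\mathbb EG(x_n)-G(q)\le CM^2n^{-2\theta}\log^4n,\tag{10}$$

*where $C$ depends only on $p$ and $r$.*

**PROOF:** All constants, including those in $O(\cdot)$, depend only on $p$ and on the constant $\kappa$ of Lemma 1. For vectors, $O(\cdot)$ refers to the $L_2$ norm.

*Step 1. Normalisation.* By scaling we may take $M=1/2$. Let $\bar q$ solve $\bar q+T_\sigma\bar q=f$, so that $\|\bar q-f\|_p\le1/2$. Move the origin to $\bar q$, replace $T$ by $T(\cdot+\bar q)+\bar q-f$, and modify $F$ accordingly, with a suitable additive constant. The iteration keeps its form, $G$ changes by a constant, and now

$$f=0,\qquad\|Tx\|_p\le1,\qquad F_\sigma\ge F_\sigma(0)=0,\qquad\|x_0\|_p,\ \|z_0\|_p\le1.$$

In particular $F$ and $F_\sigma$ are $1$-Lipschitzian in $L_2$. Put $\eta=\lambda^{2\theta-1}$ and $m=\lambda^{3\theta-2}\ge1$. Then $\lambda\le1/17$, $\lambda\le\eta\le1$, and

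$$\frac m\sigma=\frac\eta{\lambda^2},\qquad m\sigma=\lambda\eta^2,\qquad\lambda^2m^2=\lambda\eta^3,\qquad\omega(m)\le\eta.\tag{11}$$

Let $\Delta=T_\sigma(x+h)-T_\sigma x$. Lemma 2(b) with $b=\Delta$ gives

$$\|\Delta\|^2\le\kappa\eta\lambda^{-2}\langle\Delta,h\rangle+8\eta.\tag{12}$$

If $\|h\|_p=O(\lambda^2)$, the choice $b=\lambda^{-2}h$ gives $\langle\Delta,h\rangle=O(\lambda^2\eta)$. A second application of the lemma then yields

$$|\langle\Delta,b\rangle|\le C\eta\|b\|_p\quad\text{for all }b,\text{ whenever }\|h\|_p=O(\lambda^2).\tag{13}$$

*Step 2. The curvature along the iterates.* Write

$$a_k=T(y_k+\sigma\xi_k),\qquad u_k=\lambda(z_k-x_k),\qquad N_k=\|x_k\|+\|z_k\|.$$

From (9), $z_{k+1}=(1-\lambda)z_k-\lambda a_k$ and

$$x_{k+1}=x_k+u_k-(1-s_k)\lambda^2\big[a_k+z_k+s_k(z_k-x_k)\big].$$

Hence $\|z_k\|_p\le1$. Also $\|x_k\|_p\le2$ by induction, since $2-\lambda+17\lambda^2\le2$. The same formulae give $u_{k+1}=u_k-\lambda^2a_k+O(\lambda^2N_k+\lambda^3)$. For $|\tau|\le3$ the vector

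$$h_k(\tau)=x_{k+1}+(\tau-1)u_{k+1}-(x_k+\tau u_k)$$

therefore satisfies

$$\|h_k(\tau)\|_p=O(\lambda^2),\qquad h_k(\tau)=-(\tau-s_k)\lambda^2a_k+O(\lambda^2N_k+\lambda^3).\tag{14}$$

Define

$$\phi_k(\tau)=F_\sigma(x_k+\tau u_k),\qquad g_k(\tau)=T_\sigma(x_k+\tau u_k),\qquad R_k=\phi_k'(2)-\phi_k'(-2)\ge0.$$

Put $L_k=\phi_k(2)-\phi_k(-3)=O(\lambda)$. By convexity and (14),

$$R_k\le[\phi_k(3)-\phi_k(2)]-[\phi_k(-2)-\phi_k(-3)]=L_{k+1}-L_k+O(\lambda^2).$$

Since $n\lambda\ge1$, summation gives

$$\sum_{k<n}R_k\le Cn\lambda^2.\tag{15}$$

*Step 3. The energy inequality.* Let $\hat s$ be $\frac12$ plus the sum of two independent uniform variables on $[-\frac12,\frac12]$, independent of everything else. Write $\hat{\mathbb E}$ for the mean over $\hat s$, and put

$$P_k=\hat{\mathbb E}\phi_k(\hat s-1)\ge0,\qquad\Phi_k=P_k+\tfrac12\|x_k\|^2+\tfrac12\|z_k\|^2.$$

By (13) and (14), the following hold with errors $O(\lambda^2(N_k+\eta))$:

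$$\begin{aligned}P_{k+1}&\approx\hat{\mathbb E}\big[\phi_k(\hat s)-\lambda^2(\hat s-s_k)\langle g_k(\hat s),a_k\rangle\big],\\ \tfrac12\|x_{k+1}\|^2&\approx\tfrac12\|x_k\|^2+\lambda\langle x_k,z_k-x_k\rangle,\\ \tfrac12\|z_{k+1}\|^2&\approx\tfrac12\|z_k\|^2-\lambda\|z_k\|^2-\langle u_k,a_k\rangle-\lambda\langle y_k,a_k\rangle+\tfrac12\lambda^2\|a_k\|^2.\end{aligned}$$

Let $\mathbb E_k$ denote the mean over $s_k$, $\xi_k$ and $\hat s$. The mean of $a_k$ over $\xi_k$ is $g_k(s_k)=T_\sigma y_k$. Integrating out one of the three summands of $s_k$, we find

$$\mathbb E_k\langle u_k,a_k\rangle=\mathbb E_k\phi_k'(s_k)=\hat{\mathbb E}\phi_k(\hat s)-P_k.$$

By convexity, $\mathbb E_k\langle y_k,a_k\rangle\ge\mathbb E_kF_\sigma(y_k)\ge P_k-C\lambda N_k$. Adding the three relations gives

$$\mathbb E_k\Phi_{k+1}\le(1-\lambda)\Phi_k+\lambda^2Z_k+C\lambda^2(N_k+\eta),\tag{16}$$

where

$$Z_k=\mathbb E_k\big[\tfrac12\|a_k\|^2-(\hat s-s_k)\langle g_k(\hat s),g_k(s_k)\rangle\big].$$

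The trivial bound $Z_k=O(1)$ would give the exponent $1/2$. To improve it, put $V_k=\mathbb E_k\|a_k-T_\sigma y_k\|^2$. Since $s_k$ has mean $0$ and $\hat s$ has mean $\frac12$, polarisation gives

$$Z_k=\tfrac12V_k+\tfrac12\mathbb E_k\big[(\hat s-s_k)\|g_k(\hat s)-g_k(s_k)\|^2\big]+\int\gamma(\tau)\|g_k(\tau)\|^2\,d\tau.\tag{17}$$

Here $\gamma(\tau)=(\frac14+\frac\tau2)\chi(\tau)-\frac\tau2\hat\chi(\tau)$, and $\chi,\hat\chi$ are the densities of $s_k,\hat s$. By (12), the middle term of (17) is at most $C\eta(\lambda^{-2}R_k+1)$.

The last term of (17) telescopes. Indeed, let $\beta$ be a bounded measurable function of period $1$ with mean $\bar\beta$. Each of $s_k$ and $\hat s$ has at least two uniform summands, and any one of these makes the sum uniform modulo $1$. Hence

$$\mathbb E\beta(s_k)=\bar\beta,\qquad\mathbb E[s_k\beta(s_k)]=0,\qquad\mathbb E[\hat s\beta(\hat s)]=\bar\beta/2.$$

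Thus $\int\gamma\beta=0$ for all such $\beta$, which means that $\sum_{j\in\mathbb Z}\gamma(\tau-j)=0$. The function $\Omega(\tau)=\sum_{j\ge0}\gamma(\tau-j)$ is therefore bounded, vanishes outside $[-\frac32,\frac32]$, and satisfies $\gamma(\tau)=\Omega(\tau)-\Omega(\tau-1)$.

Put $Q_k=\int\Omega(\tau)\|g_k(\tau)\|^2d\tau=O(1)$. By (13) and (14), $\|g_{k+1}(\tau)\|^2=\|g_k(\tau+1)\|^2+O(\eta)$ on the support of $\Omega$. So the last term of (17) equals $Q_k-Q_{k+1}+O(\eta)$.

Finally, $N_k^2\le4\Phi_k$ gives $C\lambda^2N_k\le\frac\lambda2\Phi_k+C'\lambda^3$. For $\Psi_k=\Phi_k+\lambda^2Q_k$, inequality (16) now becomes

$$\mathbb E\Psi_{k+1}\le\big(1-\tfrac\lambda2\big)\mathbb E\Psi_k+\tfrac12\lambda^2\mathbb EV_k+C\eta\,\mathbb ER_k+C\lambda^2\eta.\tag{18}$$

*Step 4. Entropy controls the noise.* We shall prove that

$$\sum_{k<n}\mathbb EV_k\le Cn\eta\log n.\tag{19}$$

Condition on $s_0,\dots,s_{n-1}$ until the end of this step. Suppose $(x_k,z_k)$ has a bounded density with bounded support, as it does for $k=0$. Then $(y_k,(1-\lambda)z_k)$ has such a density $\pi$, and is independent of $\xi_k$. Write $\xi_k=W_1$, with $W$ independent of $(x_k,z_k)$, and set

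$$\psi(y,z;w)=\pi\big(y,\,z+\lambda T(y+\sigma w)\big).$$

Form $\psi_t$ in the variable $w$, as in Remark 2. Then $\psi_t(\cdot,\cdot\,;w)$ is the density of $(y_k,z_{k+1})$ given $W_t=w$. Taking $t=0$ shows that $(x_{k+1},z_{k+1})$ again has a bounded density with bounded support.

For every $w$ we have $\iint\psi\log\psi\,dy\,dz=\iint\pi\log\pi$. Integrating (6) over $(y,z)$ therefore gives

$$I_k:=\frac{H(y_k,z_{k+1})-H(y_k,(1-\lambda)z_k)}d=\frac12\int_0^1\mathbb E\iint\frac{\|\partial\psi_t\|^2}{\psi_t}(y,z;W_t)\,dy\,dz\,dt.\tag{20}$$

The remaining operations in (9) are linear, so

$$\frac{H(x_{k+1},z_{k+1})-H(x_k,z_k)}d=I_k+\log\big[(1-s_k\lambda)(1-\lambda)(1-(1-s_k)\lambda)\big]=I_k+O(\lambda).$$

Now $H(x_0,z_0)=0$. Also $H(x_n,z_n)\le Cd$, because $\|x_n\|^2+\|z_n\|^2\le5$. Hence

$$\sum_{k<n}I_k\le Cn\lambda.\tag{21}$$

For $0\le t<1$ put $K_t(y,w)=\sigma B_{\sigma\sqrt{1-t}}(y+\sigma w)$. Obtain $\Lambda_t(y,w)$ from this matrix by replacing each eigenvalue greater than $\kappa m/\sqrt{1-t}$ by $0$. When the arguments are omitted, they are $(y_k,W_t)$. The mean of $K_t$ over $W_t$ is $\sigma B_\sigma(y_k)$, so $\mathbb E\operatorname{tr}K_t\le1$. By (5),

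$$\mathbb E\|a_k-T_\sigma y_k\|^2=\int_0^1\mathbb E\operatorname{tr}K_t^2\,dt.$$

Lemma 2(a) applies to $\sqrt{1-t}\,K_t$. Using it first with $m$, and then with $(1-t)^{-1/4}$ in place of $m$, we get

$$\operatorname{tr}K_t^2\le\operatorname{tr}\Lambda_t^2+\frac{\kappa^2\eta}{1-t},\qquad\mathbb E\operatorname{tr}K_t^2\le2\kappa^2(1-t)^{c-1},$$

where $c=\frac14\min\{1,p-2\}$. Put $\delta=\eta^{1/c}$, so that $\log(1/\delta)\le C\log n$. Use the first bound for $t\le1-\delta$ and the second for $t>1-\delta$. This gives

$$\mathbb E\|a_k-T_\sigma y_k\|^2\le\int_0^{1-\delta}\mathbb E\operatorname{tr}\Lambda_t^2\,dt+C\eta\log n.\tag{22}$$

We estimate the integral by the Cramér–Rao argument. Let $\pi_1(y)=\int\pi(y,z)\,dz$. Then

$$\int\big(z-(1-\lambda)y\big)\psi_t(y,z;w)\,dz=\int\big(z-(1-\lambda)y\big)\pi(y,z)\,dz-\lambda\pi_1(y)\,T_{\sigma\sqrt{1-t}}(y+\sigma w).$$

We may differentiate in $w$ under the integral, since $\partial\psi_t$ is bounded and $z$ ranges over a bounded set. Differentiate the $l$-th component with respect to $w_i$, multiply by the $(i,l)$ entry of $\Lambda_t(y,w)$, and sum over $i$ and $l$. As $\Lambda_tK_t=\Lambda_t^2$, we obtain, at each $(y,w)$,

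$$\begin{aligned}\lambda\pi_1(y)\operatorname{tr}\Lambda_t^2&=-\int\big\langle\Lambda_t(z-(1-\lambda)y),\,\partial\psi_t\big\rangle\,dz\\ &\le\frac1{2\eta}\int\|\Lambda_t(z-(1-\lambda)y)\|^2\psi_t\,dz+\frac\eta2\int\frac{\|\partial\psi_t\|^2}{\psi_t}\,dz.\end{aligned}$$

Integrate over $y$, over $w=W_t$ and over $t$. By (20),

$$\lambda\int_0^{1-\delta}\mathbb E\operatorname{tr}\Lambda_t^2\,dt\le\frac1{2\eta}\int_0^{1-\delta}\mathbb E\|\Lambda_t(z_{k+1}-(1-\lambda)y_k)\|^2\,dt+\eta I_k.\tag{23}$$

Here

$$z_{k+1}-(1-\lambda)y_k=(1-\lambda)(1-s_k\lambda)\lambda^{-1}u_k-\lambda a_k.$$

Moreover $\Lambda_t^2\preceq\kappa m(1-t)^{-1/2}K_t$, and $(y_k,u_k)$ is independent of $W$. Since $\langle B_\sigma(y_k)u_k,u_k\rangle=\phi_k''(s_k)$, the integrand on the right of (23) is at most

$$C\Big(\frac{m\sigma}{\lambda^2\sqrt{1-t}}\,\mathbb E\phi_k''(s_k)+\frac{\lambda^2m^2}{1-t}\Big).$$

Combining this with (11), (22) and (23), we get

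$$\mathbb E\|a_k-T_\sigma y_k\|^2\le C\eta\big(\lambda^{-2}\mathbb E\phi_k''(s_k)+\lambda^{-1}I_k+\log n\big).$$

Now remove the conditioning. The variable $s_k$ is independent of $\phi_k$, and its density is at most $1$ and is supported in $[-2,2]$. So $\mathbb E\phi_k''(s_k)\le\mathbb ER_k$. Summing over $k$ and using (15) and (21) proves (19).

*Step 5. Conclusion.* We have $(1-\lambda/2)^n\le n^{-2}$ and $\Psi_0=O(1)$. By (15), (18) and (19),

$$\mathbb E\Phi_n\le C\lambda^2+Cn\lambda^2\eta\log n\le C\lambda^{2\theta}\log^2n.$$

Since $|F-F_\sigma|\le\sigma$ and $F_\sigma(x_n)\le P_n+C\lambda N_n$,

$$G(x_n)-G(q)\le F_\sigma(x_n)+\tfrac12\|x_n\|^2+2\sigma\le2\Phi_n+C\lambda^2+2\sigma.$$

As $\sigma=\lambda^{1+\theta}\le\lambda^{2\theta}$, this and (3) give (10). ∎

Combining (9) with the ordinary Mann process gives estimates in stronger norms.

**COROLLARY 1.** *In Theorem 1 suppose also that $2<r\le p$ and $r<\infty$. Let $2\le\nu<r$, and define $\alpha\in(0,1]$ by $1/\nu=\alpha/2+(1-\alpha)/r$. Then $2n$ evaluations of $T$ yield a point $\hat x_n$ with*

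$$\mathbb E\|\hat x_n-q\|_\nu\le CM\,n^{-\frac12-\alpha(\theta-\frac12)}\log^2n,\tag{24}$$

*where $C$ depends only on $p$ and $r$.*

**PROOF:** Put $w_0=f$ and $(k+1)w_{k+1}=kw_k+Sw_k$. Let $j$ be the normalised duality mapping of $L_r$. We use the inequality

$$\|x+y\|_r^2\le\|x\|_r^2+2\langle y,j(x)\rangle+(r-1)\|y\|_r^2$$

(see [20]). Accretivity gives $\langle Sw_k-q,j(w_k-q)\rangle\le0$ (see [10]). Thus, as in [8],

$$(k+1)^2\|w_{k+1}-q\|_r^2\le k^2\|w_k-q\|_r^2+4(r-1)M^2.$$

So $q$ lies in the $L_r$ ball with centre $w_n$ and radius $2M\sqrt{(r-1)/n}$. Let $\hat x_n$ be the point of this ball nearest to $x_n$ in $L_2$. Then $\|\hat x_n-q\|\le\|x_n-q\|$ and $\|\hat x_n-q\|_r\le4M\sqrt{(r-1)/n}$. Hölder's inequality and (10) give (24). ∎

**COROLLARY 2.** *Let $2\le\nu<p<\infty$. Let $T:L_p(0,1)\to L_p(0,1)$ be continuous and accretive, with $\|Tx\|_p\le M$ for all $x$. Suppose there is a real functional $F$ with $F(y)\ge F(x)+\int_0^1Tx\,(y-x)$ for all $x,y$. Let $f\in L_p(0,1)$, and let $\Pi_d$ be averaging over $d$ equal intervals. Apply Corollary 1, with $r=p$, to the equation $x+\Pi_dTx=\Pi_df$ on step functions.*

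*Then (24) holds for the solution $q$ of (2), with an additional term on the right that is independent of $n$ and tends to $0$ as $d\to\infty$. The number of evaluations is $2n$ for every $d$.*

**PROOF:** The solution exists by Martin's theorem [12] that an everywhere defined continuous accretive operator is $m$-accretive. On step functions, $\Pi_dT$ is a continuous section of the subdifferential of $F$, and hence is the whole subdifferential. It is bounded by $M$. It is accretive because $j$ maps step functions to step functions.

Let $q_d$ solve the projected equation. Then $q_d+Tq_d-f=(I-\Pi_d)(Tq_d-f)$. Since $T$ is monotone for the integral pairing,

$$\|q_d-q\|^2\le\langle q_d+Tq_d-f,\,q_d-q\rangle=\langle Tq_d-f,\,\Pi_dq-q\rangle\to0.$$

The $q_d$ are bounded in $L_p$, so $\|q_d-q\|_\nu\to0$. ∎

**REMARK 3.** Accretivity enters the proof of Theorem 1 only through (7). The theorem therefore holds for every convex $F$ satisfying (7) and the $L_p$ bound, with $C$ depending on $p$ and $\kappa$. For example, (7) holds for any finite sum of convex Lipschitzian functions of at most $\kappa$ coordinates each. The iteration does not need to know the summands.

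**COROLLARY 3.** *Let $\Gamma$ be a submodular function on the subsets of $\{1,\dots,d\}$, with $\Gamma(\emptyset)=0$ and $|\Gamma(A\cup\{i\})-\Gamma(A)|\le M$ for all $A$ and $i$. For $0<\varepsilon<1/2$, a random set $A$ with*

$$\mathbb E\Gamma(A)\le\min\Gamma+\varepsilon Md$$

*can be found from $O(d\,\varepsilon^{-3/2}\log^3(1/\varepsilon))$ values of $\Gamma$.*

**PROOF:** We use standard facts about the Lovász extension $\hat\Gamma$ (see [2]). It is convex, submodular on $\mathbb R^d$, and affine in the direction $(1,\dots,1)$. Its subgradients have entries in $[-M,M]$, and one of them can be computed at any point from $d$ values of $\Gamma$.

For $F=\hat\Gamma/d$, the matrices $B_\rho$ thus have nonpositive off-diagonal entries and zero row sums. So (7) holds with $\kappa=2$, and (10) holds with $p=\infty$ and $f=0$.

Given $x$, put $A_t=\{i:x_i>t\}$. For $c>\|x\|_\infty$, and up to a constant independent of $x$,

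$$d\,G(x)=\int_{-c}^c\big(\Gamma(A_t)+t|A_t|\big)\,dt.$$

Let $A^*$ minimise $\Gamma$, and put $\beta=(\min_t\Gamma(A_t)-\Gamma(A^*))/d$. Let $x'$ be the vector whose level sets are $A_t\cup A^*$ for $t<-\beta$, $A^*$ for $-\beta\le t<\beta$, and $A_t\cap A^*$ for $t\ge\beta$.

By submodularity, passing from $x$ to $x'$ does not increase the integrand for $|t|>\beta$. Hence

$$G(x)-G(q)\ge G(x)-G(x')\ge\int_{-\beta}^{\beta}(\beta-|t|)\,dt=\beta^2.$$

For $x=x_n$ we get $\mathbb E\beta\le CMn^{-2/3}\log^2n$. Take $n$ of order $\varepsilon^{-3/2}\log^3(1/\varepsilon)$, and let $A$ be the best level set of $x_n$. ∎

For the same accuracy, the usual bound for the subgradient method is $O(d\,\varepsilon^{-2})$ values [2]. The bound of Axelrod, Liu and Sidford [1] has the same order up to logarithms, under the weaker hypothesis $|\Gamma|\le Md$.

**LOWER ERROR ESTIMATES:** By a *method* we mean any procedure, possibly randomised, that evaluates $T$ at $n$ adaptively chosen points and returns a point $\tilde x$. The next theorem adapts the classical example of [14].

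**THEOREM 2.** *Let $n\ge1$, let $d$ be the power of $2$ with $4n\le d<8n$, and let $f=0$. For every method, each of the following holds for some convex $F$ and some section $T$ of $\partial F$.*

(a) *$\partial F$ is accretive in $L_2$, its values have $L_\infty$ norm at most $1$, and $\mathbb E\|\tilde x-q\|^2\ge1/(16n)$.*

(b) *For a given $p\in(2,\infty]$, $\partial F$ is accretive in every $L_r$, its values have $L_p$ norm at most $1$, and $\mathbb E\|\tilde x-q\|^2\ge n^{-2(1-1/p)}/128$.*

**PROOF:** In (a) let $b_1,\dots,b_d$ be the rows of a Hadamard matrix. In (b) let $b_i=d^{1/p}e_i$. With independent uniform signs $\epsilon_i$, put

$$F(x)=\max_i\epsilon_i\langle b_i,x\rangle.$$

The bounds on $\partial F$ are clear. Since the $b_i$ are orthogonal and have equal norms, $q=-d^{-1}\sum_i\epsilon_ib_i$.

Every subdifferential is accretive in $L_2$. In case (b), if the maximum is attained by $i$ at $x$ and by $l$ at $y$, then $\epsilon_i(x-y)_i\ge\epsilon_l(x-y)_l$. Hence $\langle\epsilon_ib_i-\epsilon_lb_l,\,j(x-y)\rangle\ge0$ in $L_r$ for $1<r<\infty$. Taking convex combinations proves accretivity. The cases $r=1,\infty$ follow by passing to the limit in (1).

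To define $Tx$, list the indices in order of decreasing $|\langle b_i,x\rangle|$, breaking ties by index. Inspect their signs until one has $\epsilon_i\langle b_i,x\rangle\ge0$, or until the list ends. Set $Tx=\epsilon_ib_i$ for the last index inspected. This is a subgradient.

Reveal every inspected sign to the method. Each new sign ends the inspection with probability at least $1/2$, so $n$ evaluations reveal at most $2n\le d/2$ signs on average. The other signs remain independent and uniform, and each contributes at least $\|b_1\|^2/d^2$ to the mean square error. For some choice of signs, therefore, $\mathbb E\|\tilde x-q\|^2\ge\|b_1\|^2/(2d)$. Finally, $\|b_1\|^2=1$ in (a), and $\|b_1\|^2=d^{2/p-1}$ in (b). ∎

**REMARK 4.** Consider potential operators that are accretive in $L_r$ and have bounded range in $L_p$, $p>2$. By Theorems 1 and 2, an $L_2$ estimate with exponent greater than $1/2$, independent of dimension, exists *if and only if* $r\ne2$. In that case the best exponent lies between $\theta$ and $1-1/p$. These differ by $(p-2)^2/(p(3p-4))$, so they agree to first order at $p=2$. We have not determined the best exponent.

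**REMARK 5.** The proof uses the potential $F$, the random choices, and the fact that $T$ is defined on the whole space. We do not know whether $n^{-1/2}$ can be improved for non-potential accretive operators, or in the $L_p$ norm itself when the range is bounded only in $L_p$. In Corollary 2, the fineness of the partition needed for a given accuracy depends on $T$ and $f$.

## REFERENCES

[1] B. Axelrod, Y.P. Liu and A. Sidford, 'Near-optimal approximate discrete and continuous submodular function minimization', in *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2020), 837–853.

[2] F. Bach, 'Learning with submodular functions: a convex optimization perspective', *Found. Trends Mach. Learn.* **6** (2013), 145–373.

[3] D. Bakry, I. Gentil and M. Ledoux, *Analysis and geometry of Markov diffusion operators* (Springer, 2014).

[4] Ph. Bénilan and M.G. Crandall, 'Completely accretive operators', in *Semigroup theory and evolution equations* (Dekker, 1991), 41–75.

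[5] N. Bou-Rabee and M. Marsden, 'Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration', *Ann. Appl. Probab.* **35** (2025).

[6] R.E. Bruck Jr., 'The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space', *Bull. Amer. Math. Soc.* **79** (1973), 1258–1262.

[7] C.E. Chidume, 'The iterative solution of the equation $f\in x+Tx$ for a monotone operator $T$ in $L_p$ spaces', *J. Math. Anal. Appl.* **116** (1986), 531–537.

[8] C.E. Chidume, 'Iterative solution of nonlinear equations of the monotone type in Banach spaces', *Bull. Austral. Math. Soc.* **42** (1990), 21–31.

[9] J.C. Duchi, P.L. Bartlett and M.J. Wainwright, 'Randomized smoothing for stochastic optimization', *SIAM J. Optim.* **22** (2012), 674–701.

[10] T. Kato, 'Nonlinear semigroups and evolution equations', *J. Math. Soc. Japan* **19** (1967), 508–520.

[11] U. Kohlenbach and T. Powell, 'Rates of convergence for iterative solutions of equations involving set-valued accretive operators', arXiv:1908.06734.

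[12] R.H. Martin Jr., 'A global existence theorem for autonomous differential equations in a Banach space', *Proc. Amer. Math. Soc.* **26** (1970), 307–314.

[13] M. Martín, J. Merí and M. Popov, 'On the numerical index of real $L_p(\mu)$-spaces', *Israel J. Math.* **184** (2011), 183–192.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, 1983).

[15] Yu. Nesterov, 'Smooth minimization of non-smooth functions', *Math. Program.* **103** (2005), 127–152.

[16] Yu. Nesterov and V. Shikhman, 'Quasi-monotone subgradient methods for nonsmooth convex minimization', *J. Optim. Theory Appl.* **165** (2015), 917–940.

[17] B.T. Polyak, 'Some methods of speeding up the convergence of iteration methods', *USSR Comput. Math. Math. Phys.* **4** (1964), 1–17.

[18] R. Shen and Y.T. Lee, 'The randomized midpoint method for log-concave sampling', *Adv. Neural Inf. Process. Syst.* **32** (2019).

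[19] A.C. Wilson, B. Recht and M.I. Jordan, 'A Lyapunov analysis of accelerated methods in optimization', *J. Mach. Learn. Res.* **22** (2021), no. 113.

[20] H.-K. Xu, 'Inequalities in Banach spaces with applications', *Nonlinear Anal.* **16** (1991), 1127–1138.
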